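# Tight Limits on Flexible Dual Optimal Inequalities with Application to Entity Resolution

Claude

*Autonomous unpublished manuscript*

## Abstract

The flexible dual optimal inequalities (F-DOI) of Lokhande, Wang, Singh and Yarkony stabilize column generation by letting observations be over-covered at a penalty. Smaller penalties give stronger inequalities. We determine how small the total penalty of a column can be, for pairwise costs and for columns of size $k$ and value $v$ returned by exact pricing.

Under the removal condition of Lokhande et al., the largest possible improvement on their closed-form penalties is a factor $\Theta(\sqrt k)$. A semidefinite program finds a total of at most $\rho R+O(v\log k)$, where $R$ is the optimum and $\rho=2.469\ldots$ is a Gaussian constant. Guaranteeing $(\rho-\eta)R+k^{1-\eta}v$ is NP-hard for every $\eta>0$.

The removal condition turns out to be unnecessary. We characterize the penalties that preserve the LP value in every instance containing the column. For these, the worst-case total falls from $\Theta(k)v$ to $\Theta(\sqrt k)v$. A greedy matching attains this bound and approximates the optimum within $O(\sqrt k)$, while a factor $k^{1/2-\eta}$ is NP-hard.

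## 1 Introduction

This paper asks how strong the F-DOI of Lokhande et al. (2020) can be made, both in principle and in polynomial time.

**The Problem Setup.** Entity resolution groups records, called observations, into clusters that describe the same object. Lokhande et al. treat it as minimum weight set packing (MWSP) with pairwise costs, and solve the linear programming (LP) relaxation by column generation (CG). Their restricted master problem (RMP) may cover an observation more than once, if it pays to remove that observation from a column. The penalties must be large enough to preserve the LP optimum. Subject to this, they should be as small as possible.

**Existing Penalties.** Lokhande et al. require the penalties on any part of a column to cover the loss from removing that part. We call such penalties *admissible*. They give a closed form that bounds each pair separately. For vehicle routing, Haghani, Contardo and Yarkony (2020b) optimize the *total* over a column under the analogous condition, which there is a small LP. We study the same objective for pairwise costs. We know of no earlier worst-case guarantee for it.

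**Beyond Admissibility.** We call penalties *safe* if they preserve the LP value in every instance containing the column. This is the least one can ask of a rule that sees only the column.

**Core Contribution.** Consider a column of size $k$ and value $v>0$ that is worth at least as much as each of its subsets, as exact pricing guarantees. Let $R$ and $R^\circ$ be its least admissible and least safe totals. We prove the following bounds. The examples exist for infinitely many $k$, and $\eta>0$ is any constant.

| | Admissible | Safe |
|---|---|---|
| Least total, in the worst case | $\Theta(k)\,v$ | $\Theta(\sqrt k)\,v$ |
| Largest factor gained over the closed form | $\Theta(\sqrt k)$ | $\Theta(k)$ |
| Achievable in polynomial time | $\rho R+O(v\log k)$ | $O(\sqrt k)\,R^\circ$ |
| NP-hard to guarantee | $(\rho-\eta)R+k^{1-\eta}v$ | $k^{1/2-\eta}R^\circ$ |

Let $\varphi$ and $\bar\Phi$ be the standard Gaussian density and upper tail. The constant is $\rho=1/\kappa=2.469\ldots$, where
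$$\kappa=\max_{x}\ \varphi(x)^2/\bar\Phi(x)=0.4049\ldots$$
The maximum is attained at $\tau=0.612\ldots$, where $\bar\Phi(\tau)=0.270\ldots$. This is the optimization behind the "27 percent rule" of Kelley (1939).

**Paper Organization.** Section 2 reviews F-DOI. Section 3 treats admissible penalties and Section 4 treats safe penalties. Section 5 concludes. The appendix contains the soundness proof for the main reduction.

## 2 Preliminaries

Section 2.1 recalls the LP and pricing. Section 2.2 describes F-DOI, explains the role of the total penalty, and discusses related work.

### 2.1 MWSP and Column Generation

**Observations and Columns.** Let $\mathcal D$ be the set of observations. The cost matrix $\theta$ is symmetric with zero diagonal and entries in $\mathbb R\cup\{\infty\}$. Finite entries are rational in algorithmic statements. A column $S\subseteq\mathcal D$ has *value*
$$v(S)=-\sum_{d,d'\in S}\theta_{dd'},$$
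the negative of its cost in Lokhande et al. For a vector $x$, write $x(S)=\sum_{d\in S}x_d$. After a change of sign, the dual of the LP relaxation on $U\subseteq\mathcal D$ is
$$\mathrm{LP}(U)=\min\{\pi(U):\ \pi\ge0,\ \pi(S)\ge v(S)\ \ \forall S\subseteq U\}.\tag{1}$$
This is nonnegative, monotone in $U$, and at least $v(U)$.

**Priced Columns.** Call $g$ *priced* if $v(g)>0$ and $v(S)\le v(g)$ for all $S\subseteq g$. Exact pricing maximizes $v(S)-\pi(S)$ over a family closed under subsets, with $\pi\geq0$. So every column it adds is priced.

Fix a priced column $g$. Put $k=|g|$ and $v=v(g)$, and restrict $\theta$ to $g$. Define
$$a_d=-\sum_{d'\in g}\theta_{dd'},\qquad M=\theta+2\,\mathrm{Diag}(a).$$
The loss from removing $T\subseteq g$ is
$$L(T)=v-v(g\setminus T)=2a(T)+\mathbf 1_T^\top\theta\mathbf 1_T=\mathbf 1_T^\top M\mathbf 1_T\ge0.\tag{2}$$
Singletons give $a\ge0$. Also $M\mathbf 1=a$, $a(g)=v$ and $\operatorname{tr}M=2v$. Call $g$ *convex* if in addition $M\succeq0$.

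### 2.2 Flexible Dual Optimal Inequalities

Each generated column $g$ carries penalties $\Xi_{dg}\ge0$ for $d\in g$. Let $0=\omega_{d0}<\omega_{d1}<\cdots$ list zero and the penalties that occur at $d$. The dual RMP of Lokhande et al. splits $\pi_d$ into parts $\pi_{dz}\in[0,\omega_{dz}-\omega_{d,z-1}]$. Column $g$ collects the parts with $\omega_{dz}\le\Xi_{dg}$.

Thus $g$ collects at most $\min(\pi_d,\Xi_{dg})$ from $d$. Filling the parts from the bottom attains this for all columns at once. The RMP value is therefore the minimum of $\pi(\mathcal D)$ over $\pi\ge0$, subject to
$$\sum_{d\in g}\min(\pi_d,\Xi_{dg})\ge v(g)\tag{3}$$
for every generated $g$.

We drop the subscript $g$ from now on, as well as the arbitrarily small $\epsilon$ that Lokhande et al. add. Their use of fewer thresholds only rounds penalties up, so our lower bounds cover it.

**Three Totals.** Penalties are *admissible* if
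$$\Xi(T)\ge L(T)\qquad\forall T\subseteq g.\tag{4}$$
Let $R$ be the least admissible total $\Xi(g)$. Singletons give $R\ge2v$.

Penalties are *safe* if adding Eq 3 leaves $\mathrm{LP}(\mathcal D)$ unchanged in every instance that contains $g$ with its given internal costs. Let $R^\circ$ be the least safe total.

On a priced column, the admissible closed form of Lokhande et al. reads
$$P_d=2a_d+\sum_{d'\in g}\max(\theta_{dd'},0)=\tfrac12\big(3a_d+\|\theta_d\|_1\big),\tag{5}$$
where $\theta_d$ is row $d$. Let $P=\sum_dP_d$. Proposition 4 will show that $v\le R^\circ\le R\le P$.

The next claim shows how penalties determine the RMP bound.

**Claim 1.** *Suppose the RMP holds $N$ columns of value $v$ that share a set $C$ and are otherwise disjoint. Suppose their penalties agree on $C$, and each column has total at least $v$. Then the RMP value is $v+(N-1)\max(0,v-\Xi(C))$.*

*Proof.* Let $x=\sum_{d\in C}\min(\pi_d,\Xi_d)\le\Xi(C)$. By Eq 3, $\pi(\mathcal D)\ge x+N\max(0,v-x)$. This is least at $x=\min(v,\Xi(C))$. The bound is attained because each total is at least $v$. ∎

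So in this setting F-DOI help exactly when the overlap carries penalty less than $v$. A random overlap of size $c$ carries $c\,\Xi(g)/k$ on average.

**Related Approaches.** Dual optimal inequalities go back to Ben Amor, Desrosiers and Valério de Carvalho (2006). F-DOI refine the varying inequalities of Yarkony et al. (2020). Their extensions to set covering (Haghani, Contardo and Yarkony 2020a; 2020b) keep the analogue of Eq 4.

Computing $R$ means finding the least additive majorant of a quadratic set function, as in the cost of stability of cooperative games (Bachrach et al. 2009). Its LP dual optimizes over *fractional* partitions. The version with integral partitions is kernel clustering (Khot and Naor 2009). That problem is governed by the propeller constant $9/(8\pi)$ rather than by $\kappa$ (OpenAI 2026; Heilman 2026). Its hardness does not directly transfer, since our soundness proof must handle every fractional partition.

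Our upper bounds adapt the Gaussian decomposition of Rietz (1974) and the truncation argument of Charikar and Wirth (2004). Our main reduction follows the subspace method of Guruswami et al. (2012) and Briët, Regev and Saket (2015). We combine it with the correlated sampling of Kleinberg and Tardos (2002).

## 3 Admissible Penalties

Section 3.1 measures the loss in the closed form. Section 3.2 removes all but a constant factor of it. Section 3.3 proves the matching hardness.

### 3.1 The Gap of the Closed Form

**Claim 2.** *If $g$ is priced and $\Xi$ is admissible, then for all $x,y\in\{\pm1\}^g$,*
$$x^\top My+\sum_da_dx_dy_d\le\sum_d\Xi_d(1+x_dy_d).\tag{6}$$

*Proof.* For signs $\alpha,\beta$, let $T_{\alpha\beta}=\{d:x_d=\alpha,\ y_d=\beta\}$. Its indicator is $(\mathbf 1+\alpha x+\beta y+\alpha\beta\,x\circ y)/4$, where $\circ$ is the entrywise product. Expanding Eq 2 and using $M\mathbf 1=a$, the left side of Eq 6 equals
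$$2\big(L(T_{++})+L(T_{--})-L(T_{+-})-L(T_{-+})\big).$$
Since $L\ge0$, this is at most $2\Xi(T_{++})+2\Xi(T_{--})$, which is the right side. ∎

**Proposition 1.** *Every priced column satisfies $P\le(\sqrt{k/2}+3/4)R$. For every prime $k\equiv1\pmod4$, some convex column has admissible penalties with $\Xi_d\le4P_d/\sqrt k$ for every $d$.*

*Proof.* Take $y$ uniformly random, and let $x_d$ be the sign of $\theta_d\cdot y$, with ties set to $1$. Since $\theta_{dd}=0$, we have $\mathbb E\,x_dy_d=0$. Khintchine's inequality states that $\mathbb E|b\cdot y|\ge\|b\|_2/\sqrt2$ for every vector $b$ (Szarek 1976). Averaging Eq 6 for optimal penalties gives
$$R\ge\sum_d\mathbb E|\theta_d\cdot y|\ge\frac1{\sqrt{2k}}\sum_d\|\theta_d\|_1.$$
The upper bound follows from Eq 5 and $v\le R/2$.

For the example, let $C_{dd'}$ be the Legendre symbol of $d-d'$ modulo $k$, and let $J$ be the all-ones matrix. Then $C$ is symmetric, $C\mathbf 1=0$ and $C^2=kI-J$. Put
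$$\theta=C-\delta(J-I),\qquad\delta=\frac{\sqrt k}{2k-1}.$$
Then $a_d=\delta(k-1)$ and $M=C-\delta J+\sqrt k\,I$. The eigenvalues of $M$ are $\delta(k-1)$, $0$ and $2\sqrt k$. So the column is convex and $\Xi_d=2\sqrt k$ is admissible. In contrast, $P_d=(k-1)(1+3\delta)/2\ge k/2$. ∎

### 3.2 Semidefinite Penalties

Consider the semidefinite program
$$R_{\rm sdp}=\min\{\Xi(g):\mathrm{Diag}(\Xi)\succeq M\}=\max\{\langle M,X\rangle:X\succeq0,\ X_{dd}=1\ \forall d\}.\tag{7}$$
Both sides are strictly feasible, so they are equal. Every feasible $\Xi$ is admissible by Eq 2. A feasible $\Xi$ within any prescribed additive error can be found in polynomial time.

We use the following theorem of Krivine (1979), as presented by Alon and Naor (2006). Let $c_K=\pi/(2\ln(1+\sqrt2))<1.783$. For finitely many vectors $u_i,w_j$ of norm at most one in a real Hilbert space, there are random signs $x_i,y_j$ with $\mathbb E\,x_iy_j=\langle u_i,w_j\rangle/c_K$.

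We first show that every priced column is nearly convex.

**Claim 3.** *If $g$ is priced and $Y\succeq0$ has unit diagonal, then $\langle M,Y\rangle\ge-v\,(12\ln(R/v)+9)$.*

*Proof.* For a sign vector $x$,
$$0\le L(\{d:x_d=1\})+L(\{d:x_d=-1\})=(v+x^\top Mx)/2.$$
Hence $x^\top\theta x=x^\top Mx-2v\ge-3v$. The form $x^\top\theta x$ is multilinear and $a\ge0$, so
$$x^\top Mx\ge x^\top\theta x\ge-3v\qquad\forall x\in[-1,1]^g.$$
Also, Eq 6 gives $|x^\top My|\le2R+v\le5R/2$ for all sign vectors $x,y$.

Let $Z$ be a centered Gaussian vector with covariance $Y$. Let $Z'$ be $Z$ with its entries clipped to $[-B,B]$. Then
$$\langle M,Y\rangle=\mathbb E\,Z'^\top MZ'+\mathbb E\,(Z+Z')^\top M(Z-Z').$$
The first term is at least $-3vB^2$. In the second, each $Z_d+Z'_d$ has $L^2$ norm at most $2$, and
$$\mathbb E(Z_d-Z'_d)^2=2\int_0^\infty s^2\varphi(s+B)\,ds\le e^{-B^2/2}.$$
By Krivine's theorem, the second term has absolute value at most $5c_KRe^{-B^2/4}\le9Re^{-B^2/4}$. Take $B^2=4\ln(R/v)$. ∎

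**Proposition 2.** *Every priced column satisfies*
$$R_{\rm sdp}\le(1+c_K)R<2.783\,R\qquad\text{and}\qquad R_{\rm sdp}\le\rho R+v\,(12\ln(R/v)+9).$$
*Every convex column satisfies $R_{\rm sdp}\le\rho R$.*

*Proof.* Let $X$ be optimal in Eq 7, and let $\Xi$ be admissible with total $R$.

Apply Krivine's theorem with both families equal to Gram vectors of $X$. Averaging Eq 6 gives $(R_{\rm sdp}+v)/c_K\le(1+1/c_K)R$. This proves the first bound.

Next let $Z$ be centered Gaussian with covariance $X$. Put $T=\{d:Z_d\ge\tau\}$ and $p=\bar\Phi(\tau)$, and write
$$\mathbf 1_T=p\mathbf 1+\varphi(\tau)Z+U.$$
Then $\mathbb E\,U_d=0$ and $\mathbb E\,U_dZ_{d'}=X_{dd'}\,\mathbb E\,U_dZ_d=0$. Each $U_d$ has variance $s=p-p^2-\varphi(\tau)^2=0.087\ldots$, which is less than $\varphi(\tau)^2=0.109\ldots$.

Let $Y=\mathbb E\,UU^\top/s$, a positive semidefinite matrix with unit diagonal. Then
$$pR=\mathbb E\,\Xi(T)\ge\mathbb E\,L(T)=p^2v+\varphi(\tau)^2R_{\rm sdp}+s\langle M,Y\rangle.$$
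Divide by $\varphi(\tau)^2$, noting that $p/\varphi(\tau)^2=\rho$. For a convex column, $\langle M,Y\rangle\ge0$. In general, apply Claim 3. ∎

Proposition 5 shows that $R\le6kv$, so the additive term is $O(v\log k)$.

### 3.3 Hardness of Improving on $\rho$

**Proposition 3.** *Fix $\eta\in(0,1)$. Unless P = NP, no polynomial-time algorithm finds, for every convex column, admissible penalties with total at most $(\rho-\eta)R+k^{1-\eta}v$.*

**Smooth Label Cover.** An instance consists of a regular graph $(V,E)$ and a map $\psi_{eu}:[n]\to[n']$ for each edge $e$ and each endpoint $u$ of $e$. A labeling $\ell:V\to[n]$ satisfies $e=\{u,w\}$ if $\psi_{eu}(\ell(u))=\psi_{ew}(\ell(w))$.

We use the theorem of Guruswami et al. (2012), in the form of Theorem 2.1 of Briët, Regev and Saket (2015). For all $\zeta,\beta>0$ there are constants $n,n',t$, with $t$ depending only on $\zeta$, for which it is NP-hard to distinguish:

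- **YES:** some labeling satisfies every edge.
- **NO:** every labeling satisfies less than a $\zeta$ fraction of the edges.

Moreover, every fiber $\psi_{eu}^{-1}(j)$ has size at most $t$. For every vertex $u$ and distinct labels $i,i'$, a random edge $e$ at $u$ has $\psi_{eu}(i)=\psi_{eu}(i')$ with probability at most $\beta$.

**A Quadratic Set Function.** Fix an integer $q\ge2$, and give $\Omega=V\times[q]^n$ the uniform probability measure. Let $H$ be the space of functions
$$f(u,x)=\sum_{i=1}^nf_{u,i}(x_i)$$
in which each $f_{u,i}:[q]\to\mathbb R$ has mean zero, and
$$\sum_{i\in\psi_{eu}^{-1}(j)}f_{u,i}=\sum_{i\in\psi_{ew}^{-1}(j)}f_{w,i}\qquad\forall e=\{u,w\}\in E,\ j\in[n'].\tag{8}$$
Let $\Pi$ be the orthogonal projection onto $H$, and put $A=\Pi/|\Omega|$. This matrix is rational and computable in polynomial time. It satisfies $A\succeq0$, $A\mathbf 1=0$ and $\operatorname{tr}A\le1$. Define
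$$F(T)=\mathbf 1_T^\top A\mathbf 1_T=\mathbb E(\Pi\mathbf 1_T)^2,\qquad R_A=\min\{\Xi(\Omega):\Xi(T)\ge F(T)\ \ \forall T\subseteq\Omega\}.$$

**Claim 4.** *For every $q\ge2$ and $\delta\in(0,1)$, one can choose $\zeta,\beta$ so that $R_A\ge1-1/q$ in the YES case and $R_A\le\kappa+\delta$ in the NO case.*

*Proof.* Let $\ell$ satisfy every edge. The sets $T_c=\{(u,x):x_{\ell(u)}=c\}$, for $c\in[q]$, partition $\Omega$. Each function $\mathbf 1_{T_c}-1/q$ lies in $H$, and constants are orthogonal to $H$. So $F(T_c)=(1-1/q)/q$, and $R_A\ge1-1/q$. The NO case is proved in the appendix. ∎

*Proof of Proposition 3.* If $H=\{0\}$, the instance is a NO instance. Otherwise let $s=\lceil(|\Omega|/\delta)^{1/\eta}\rceil$ and $g=\Omega\times[s]$. Let $J_s$ be the $s\times s$ all-ones matrix, and put $B=A\otimes J_s/s^2$. Let $\theta$ be $B$ with its diagonal set to zero.

Since $B\mathbf 1=0$, we have $a_d=B_{dd}$ and $M=B+\mathrm{Diag}(a)\succeq0$. Also $0<v=\operatorname{tr}A/s\le1/s$. So $g$ is convex, and
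$$v\le k^{1-\eta}v\le|\Omega|s^{-\eta}\le\delta.$$

For $T\subseteq g$, let $z\in[0,1]^\Omega$ record the fraction of the copies of each point that lie in $T$. Then $L(T)=z^\top Az+a(T)$. It follows that $R=R_A+v$:

- If $\Xi$ is admissible, summing $\Xi-a$ over the copies of each point gives an additive majorant of $F$.
- Conversely, split an additive majorant of $F$ evenly among the copies and add $a$. The result is admissible, because a convex function that is nonpositive on $\{0,1\}^\Omega$ is nonpositive on $[0,1]^\Omega$.

The algorithm's total is therefore at least $1-1/q$ in the YES case. In the NO case it is at most
$$(\rho-\eta)(\kappa+2\delta)+\delta\le1-\eta\kappa+6\delta.$$
For large $q$ and small $\delta$, this distinguishes the two cases. ∎

## 4 Safe Penalties

Section 4.1 characterizes safety. Section 4.2 gives a greedy rule, and Section 4.3 shows that its guarantees are tight. Section 4.4 compares the rules numerically.

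### 4.1 The Exact Condition

**Proposition 4.** *Penalties $\Xi\ge0$ for a priced column are safe if and only if*
$$\Xi(T)\ge v-\mathrm{LP}(g\setminus T)\qquad\forall T\subseteq g.\tag{9}$$
*In that case, every $\pi$ feasible for $\mathrm{LP}(\mathcal D)$ satisfies Eq 3.*

*Proof.* Assume Eq 9. Let $\pi$ be feasible, and put $T=\{d\in g:\pi_d>\Xi_d\}$. The left side of Eq 3 is
$$\Xi(T)+\pi(g\setminus T)\ge\Xi(T)+\mathrm{LP}(g\setminus T)\ge v.$$

Now suppose that $T$ violates Eq 9. Form an instance from $g$ by giving each $d\in T$ a new partner $d'$ with $v(\{d,d'\})=v$. The partner has cost $\infty$ with every other observation.

Set $\pi=v$ on $T$ and $\pi=0$ on the partners, and use an optimal solution of Eq 1 on $g\setminus T$. This is feasible because $g$ is priced. So $\mathrm{LP}(\mathcal D)\le|T|v+\mathrm{LP}(g\setminus T)$.

However, Eq 3 forces $\pi(g\setminus T)\ge v-\Xi(T)$. Together with the constraints of the $|T|$ new pairs, it forces $\pi(\mathcal D)\ge|T|v+v-\Xi(T)$, which is larger. ∎

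Admissible penalties are safe, and taking $T=g$ gives $R^\circ\ge v$.

Safe penalties may be used on all columns at once. The dual RMP remains a relaxation of Eq 1. When exact pricing finds no violated constraint, its solution is therefore optimal.

### 4.2 Penalties from a Greedy Matching

Scan the pairs with $\theta_{dd'}>0$ in decreasing order of cost, and match a pair whenever both its members are unmatched. Let $y_d$ be the cost of the matched pair containing $d$, or $0$ if there is none. Set
$$\Xi_d=2a_d+\frac v{\sqrt k}+\frac{\sqrt k}2\,y_d.\tag{10}$$
This takes $O(k^2\log k)$ operations.

**Proposition 5.** *For every priced column, Eq 10 is safe and has total at most $(2+\frac52\sqrt k)v\le(2+\frac52\sqrt k)R^\circ$. Also $P\le6kv$.*

*Proof.* The greedy order gives $\theta_{dd'}\le y_d+y_{d'}$ for all pairs.

Form a random set $S$ as follows. Take one uniformly random member of each matched pair, and take each unmatched observation with probability $1/2$, all independently. A matched pair never lies in $S$. Any other pair does so with probability $1/4$. Hence
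$$\mathbb E\,v(S)=(v+y(g))/4.$$
Since $g$ is priced, $y(g)\le3v$. This bounds the total in Eq 10. By Eq 5, it also gives $P\le2v+2(k-1)y(g)\le6kv$.

For safety, note that $\mathbf 1_T^\top\theta\mathbf 1_T\le2|T|\,y(T)$. The inequality of arithmetic and geometric means gives
$$\Xi(T)-2a(T)\ge\sqrt{v\cdot2|T|\,y(T)}\ge\min\big(v,\ \mathbf 1_T^\top\theta\mathbf 1_T\big).$$
So $\Xi(T)\ge\min(v,L(T))$. This implies Eq 9, because $\mathrm{LP}(g\setminus T)\ge\max(0,v(g\setminus T))$. ∎

### 4.3 Lower Bounds

**Proposition 6.**

*(a) For every even $k$, some priced column has $R\ge(1+k/2)v$ and $R^\circ\le2v$.*

*(b) For every $k=m(m-1)$ with $m\ge3$, some priced column has $R^\circ\ge\sqrt k\,v/2$.*

*Proof.* (a) Split $g$ into two halves. Use cost $1/2$ within a half and $-1/2$ across. A set with $n_1$ and $n_2$ members in the two halves has value
$$\big(n_1+n_2-(n_1-n_2)^2\big)/2.$$
So $g$ is priced and $v=k/2$. Removing either half loses $k/4+k^2/8$, which gives the bound on $R$.

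The column splits into $k/2$ cross pairs, each of value $1$. So $\mathrm{LP}(g\setminus T)\ge v-|T|$, and $\Xi\equiv1$ is safe.

(b) Split $g$ into $m$ blocks of size $m-1$, and put $\alpha=1/(m-1)$. Use cost $1-\alpha$ within a block and $-\alpha$ across. A set of size $s$ with $n_j$ members in block $j$ has value
$$(1-\alpha)s+\alpha s^2-\sum_jn_j^2.$$
Since $\sum_jn_j^2\ge s^2/m$, this is at most $(1-\alpha)s+s^2/k$, with equality at $g$. So $g$ is priced and $v=(2-\alpha)k$.

A set that misses a block has $\sum_jn_j^2\ge\alpha s^2$, so its value is at most $(1-\alpha)s$. Thus, for each block $T$, the constant vector $\pi\equiv1-\alpha$ certifies
$$\mathrm{LP}(g\setminus T)\le(1-\alpha)k\le v/2.\tag{11}$$
By Eq 9, each of the $m>\sqrt k$ blocks needs penalty at least $v/2$. ∎

The next proof combines this column with the link between negative cuts and empty cores due to Deng and Papadimitriou (1994).

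**Proposition 7.** *Fix $\eta\in(0,1/2)$. Unless P = NP, no polynomial-time algorithm finds, for every priced column, safe penalties with total at most $k^{1/2-\eta}R^\circ$.*

*Proof.* We reduce from deciding whether an $n$-vertex graph has a cut with more than $c$ edges, where $0\le c\le n^2$ (Karp 1972). We describe a column $g_1$ by its pair weights $-\theta$.

- Each graph edge has weight $-1$.
- Two new terminals are joined to every vertex with weight $n$, and to each other with weight $c-n^2$.
- Each of these $n+2$ observations gets a private partner with weight $W$, the sum of the absolute weights above.
- All other weights are zero.

The loss $L(T)$ is twice the weight of the pairs meeting $T$. Every nonempty $T$ meets a partner pair, so $L\ge0$. Also $v(g_1)>0$, so $g_1$ is priced. Its value is polynomial in $n$.

A cut that splits a partner pair has nonnegative weight. So does any other cut that keeps the terminals together, since each vertex on the far side contributes $2n$ and has fewer than $n$ graph edges. Each remaining cut has weight $c$ minus the number of graph edges it cuts. So a negative cut exists exactly in the YES case.

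Write $\mathrm{cut}(S)$ for the weight of the cut defined by $S$. Then
$$v(S)+v(g_1\setminus S)=v(g_1)-2\,\mathrm{cut}(S),\qquad a(S)=v(S)+\mathrm{cut}(S).$$
In the YES case, the first identity gives $\mathrm{LP}(g_1)\ge v(g_1)+2$. In the NO case, the second shows that $\pi=a$ is feasible, so $\mathrm{LP}(g_1)\le v(g_1)$.

Let $g_2$ be the column of Proposition 6(b) with $m\ge2n+4$ blocks, scaled to have value $2$. Let $g=g_1\cup g_2$, with zero costs between the two parts. Then $g$ is priced, $v=v(g_1)+2$ and $k\le m^2$.

In the YES case, put penalty $v$ on each member of $g_1$ and $0$ on $g_2$. If $T$ meets $g_1$, then $\Xi(T)\ge v$. Otherwise $\mathrm{LP}(g\setminus T)\ge\mathrm{LP}(g_1)\ge v$. So Eq 9 holds and $R^\circ\le(2n+4)v$.

In the NO case, let $T$ be a block of $g_2$. Concatenating dual solutions and using Eq 11 gives $\mathrm{LP}(g\setminus T)\le v(g_1)+1=v-1$. Hence $R^\circ\ge m$.

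Choose $m$ polynomial in $n$ with $m^{2\eta}>(2n+4)v$. The algorithm's total is then below $m$ exactly in the YES case. ∎

### 4.4 Numerical Example

Take $N$ copies of the column in Proposition 6(a), with $k=100$ and $v=50$. Let the copies share one observation from each half, and forbid pairs that lie in no common copy. The optimum is $50+49(N-1)$, certified by $\pi\equiv1/2$. With just these $N$ columns in the RMP, Claim 1 gives the following values.

| Rule | Penalty per observation | RMP value |
|---|---|---|
| Closed form, Eq 5 | $25.5$ | $50$ |
| Greedy matching, Eq 10 | $8.5$ | $50+33(N-1)$ |
| Safe penalties of Proposition 6(a) | $1$ | $50+48(N-1)$ |

Now take $N$ copies of the column in Proposition 1 with $k=101$, sharing nine observations. Here $v\approx505$. The closed form charges about $57.5$ per observation, and the RMP value is $v$. The semidefinite penalty $2\sqrt{101}$ raises it to about $505+324(N-1)$.

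In both examples the closed form gives the same bound as using no F-DOI at all.

## 5 Conclusions

For priced columns with pairwise costs, the closed-form F-DOI can be tightened by a factor $\Theta(\sqrt k)$ under the removal condition, and by a factor $\Theta(k)$ under safety alone. In each setting we gave a polynomial-time rule and a matching hardness result.

The threshold $\rho$ is exact for convex columns. For general priced columns it is exact up to an additive term $O(v\log k)$. Without that term, we only locate the threshold between $2.469$ and $2.783$.

These results concern the strength of the inequalities. We prove no bound on the number of CG iterations. Our guarantees also do not cover heuristically generated columns that fail to be priced.

## 6 Appendix

Here we prove the NO case of Claim 4. Section 6.1 gives a Gaussian estimate. Section 6.2 uses it to find influential labels, Section 6.3 matches them across edges, and Section 6.4 builds a labeling.

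### 6.1 A Gaussian Estimate

Let $G$ be a standard Gaussian. We use the following theorem of Goldstein (2010). If $\xi_i$ are independent and centered with total variance $1$, then every 1-Lipschitz function $h$ satisfies
$$\Big|\mathbb E\,h\Big(\sum_i\xi_i\Big)-\mathbb E\,h(G)\Big|\le\sum_i\mathbb E|\xi_i|^3.$$

**Claim 5.** *Let $f=\sum_if_i$ be a finite sum of independent, centered, bounded variables, with $\mathbb Ef^2=\sigma^2$. Let $T$ be an event of probability $\mu$, and put $c=2\,\mathbb E[f\mathbf 1_T]-\sigma^2$. Then $c\le\mu$ and $c\le\kappa\mu+2\sigma^2$. If $|f_i|\le\varepsilon\sigma$ for all $i$, where $0<\varepsilon\le1$, then $c\le\kappa\mu+22\varepsilon\sigma^2$.*

*Proof.* The first bound restates $\mathbb E(f-\mathbf 1_T)^2\ge0$. For the second,
$$c-\kappa\mu\le2\sigma\sqrt\mu-\kappa\mu-\sigma^2\le(1/\kappa-1)\sigma^2\le2\sigma^2.$$

For the third, start from $c-\kappa\mu\le\mathbb E(2f-\kappa)_+-\sigma^2$.

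Suppose $\sigma\le1/11$. The maximum of $(2y-\kappa)/y^4$ over $y>0$ is $27/(16\kappa^3)<27$. Also $\mathbb Ef^4\le(3+\varepsilon^2)\sigma^4$. So $\mathbb E(2f-\kappa)_+\le108\sigma^4\le\sigma^2$.

Suppose $\sigma>1/11$, and put $x=\kappa/(2\sigma)$. By the definition of $\kappa$,
$$\mathbb E(2\sigma G-\kappa)_+=2\sigma\varphi(x)-\kappa\bar\Phi(x)\le2\sigma\varphi(x)-\varphi(x)^2\le\sigma^2.$$
By Goldstein's theorem, replacing $\sigma G$ with $f$ adds at most $2\sigma\varepsilon\le22\varepsilon\sigma^2$. ∎

### 6.2 Many Vertices Have Influential Labels

Set
$$\varepsilon=\frac{\delta^2}{352},\qquad b=\frac{\varepsilon^2\delta}{8q},\qquad\nu^2=\frac{b\delta}{672},\qquad\zeta=\frac\delta8\Big(\frac{b\delta}{160}\Big)^2.$$
The value of $\zeta$ fixes $t$. Then set $\beta=\nu^6/t^6$.

Suppose $R_A>\kappa+\delta$. We will find a labeling that satisfies a $\zeta$ fraction of the edges. By LP duality there are weights $\gamma_T\ge0$ with
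$$\sum_{T\ni\omega}\gamma_T=1\quad\forall\omega\in\Omega,\qquad\sum_T\gamma_TF(T)>\kappa+\delta.$$

Let $f^T=\Pi\mathbf 1_T$. For a vertex $u$, let $\sigma_{Tu}$, $\mu_{Tu}$ and $c_{Tu}$ be the quantities of Claim 5 for the function $f^T(u,\cdot)$ and the event $\{x:(u,x)\in T\}$. Norms below are $L^2$ norms under the uniform measure on $[q]$, so $\sigma_{Tu}^2=\sum_i\|f^T_{u,i}\|^2$. Put
$$c_u=\sum_T\gamma_Tc_{Tu},\qquad m_u=\sum_T\gamma_T\sigma_{Tu}^2.$$

For every $u$ we have $\sum_T\gamma_T\mu_{Tu}=1$, and hence $c_u\le1$. Since $\Pi$ is an orthogonal projection, $\mathbb E_u\,c_{Tu}=\mathbb E_u\,\sigma_{Tu}^2=F(T)$. Therefore
$$\kappa+\delta<\mathbb E_u\,c_u=\mathbb E_u\,m_u\le1.$$

Call $u$ *good* if $c_u\ge\kappa+\delta/2$ and $m_u\le4/\delta$. The first condition holds for at least a $\delta/2$ fraction of the vertices. The second fails for at most a $\delta/4$ fraction. So at least a $\delta/4$ fraction are good.

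Call $(T,u)$ *spiked* if $\max|f^T_{u,i}|>\varepsilon\sigma_{Tu}$ for some label $i$. Fix one such label $i(T,u)$, and let $h_{Tu}=\|f^T_{u,i(T,u)}\|$. Then
$$h_{Tu}\ge\varepsilon\sigma_{Tu}/\sqrt q\ge2\nu\sigma_{Tu}.$$
Set $h_{Tu}=0$ for pairs that are not spiked. For a good vertex $u$, Claim 5 gives
$$\frac\delta2\le c_u-\kappa\le22\varepsilon m_u+\frac{2q}{\varepsilon^2}\sum_T\gamma_Th_{Tu}^2.$$
Since $22\varepsilon m_u\le\delta/4$, every good vertex satisfies
$$\sum_T\gamma_Th_{Tu}^2\ge b.\tag{12}$$

### 6.3 Influential Labels Agree Across Edges

Let $I_{Tu}=\{i:\|f^T_{u,i}\|>\nu\sigma_{Tu}/t\}$. This set has at most $t^2/\nu^2$ members. Call an edge $e$ at $u$ *clean* for $(T,u)$ if $\psi_{eu}$ is injective on $I_{Tu}$. A random edge at $u$ fails to be clean with probability at most $\beta t^4/\nu^4=\nu^2/t^2$.

Fix an oriented edge $e=(u,w)$. Suppose $(T,u)$ is spiked and $e$ is clean for it. Put $j=\psi_{eu}(i(T,u))$.

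The label $i(T,u)$ lies in $I_{Tu}$, so the other labels in its fiber do not. Their norms sum to at most $\nu\sigma_{Tu}\le h_{Tu}/2$. Hence both sides of Eq 8, for $f^T$ and this $j$, have norm at least $h_{Tu}/2$. In particular,
$$h_{Tu}\le2t\sigma_{Tw}.\tag{13}$$

Call such a set $T$ *useful* for $(u,w)$ if, in addition, $e$ is clean for $(T,w)$ and $h_{Tu}\ge4\nu\sigma_{Tw}$. Then the labels of $\psi_{ew}^{-1}(j)$ outside $I_{Tw}$ have norms summing to at most $h_{Tu}/4$. At most one label of that fiber lies in $I_{Tw}$. So there is a label $i'$ with
$$\psi_{ew}(i')=\psi_{eu}(i(T,u)),\qquad\|f^T_{w,i'}\|\ge h_{Tu}/4.\tag{14}$$

By Eq 13, every set $T$ that is not useful satisfies
$$h_{Tu}^2\le\sigma_{Tu}^2\,[e\text{ not clean for }(T,u)]+4t^2\sigma_{Tw}^2\,[e\text{ not clean for }(T,w)]+16\nu^2\sigma_{Tw}^2.$$

Now take a uniformly random oriented edge. By regularity, each endpoint is uniform, and given either endpoint the edge is uniform among those at it. Since $\mathbb E_u\,m_u\le1$, the sum of $\gamma_Th_{Tu}^2$ over sets that are not useful has mean at most $21\nu^2$. It exceeds $b/2$ with probability at most $42\nu^2/b=\delta/16$.

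Also, $m_w>16/\delta$ with probability at most $\delta/16$, and $u$ is good with probability at least $\delta/4$. By Eq 12, at least a $\delta/8$ fraction of the oriented edges satisfy
$$\sum_{T\text{ useful}}\gamma_Th_{Tu}^2\ge\frac b2,\qquad m_u+m_w\le\frac{20}\delta.\tag{15}$$

### 6.4 Constructing a Labeling

Draw one infinite sequence of independent pairs $(T,r)$, shared by all vertices. In each pair, $T$ is drawn in proportion to $\gamma_T$, and $r$ is independently uniform on $[0,\max_{T',u}\sigma_{T'u}^2]$.

Vertex $u$ adopts the set $T$ of the first pair with $r<\sigma_{Tu}^2$. It then independently chooses label $i$ with probability $\|f^T_{u,i}\|^2/\sigma_{Tu}^2$. Vertices with $m_u=0$ choose arbitrarily.

Consider an edge satisfying Eq 15, and look at the first pair accepted by either endpoint. It is accepted by both and contains a given set $T$ with probability at least
$$\frac{\gamma_T\min(\sigma_{Tu}^2,\sigma_{Tw}^2)}{m_u+m_w}.$$
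If $T$ is useful, the endpoints then choose the two labels of Eq 14 with probability at least $h_{Tu}^4/(16\sigma_{Tu}^2\sigma_{Tw}^2)$. So the edge is satisfied with probability at least
$$\frac1{16(m_u+m_w)}\sum_{T\text{ useful}}\frac{\gamma_Th_{Tu}^4}{\sigma_{Tu}^2+\sigma_{Tw}^2}\ \ge\ \frac{\big(\sum_{T\text{ useful}}\gamma_Th_{Tu}^2\big)^2}{16(m_u+m_w)^2}\ \ge\ \Big(\frac{b\delta}{160}\Big)^2.$$
The first inequality is Cauchy–Schwarz and the second is Eq 15.

The expected fraction of satisfied edges is thus at least $\zeta$. This is impossible in the NO case, which proves Claim 4. ∎

## References

- Alon, N., and Naor, A. 2006. Approximating the cut-norm via Grothendieck's inequality. *SIAM J. Comput.* 35.
- Bachrach, Y.; Elkind, E.; Meir, R.; Pasechnik, D.; Zuckerman, M.; Rothe, J.; and Rosenschein, J. 2009. The cost of stability in coalitional games. arXiv:0907.4385.
- Ben Amor, H.; Desrosiers, J.; and Valério de Carvalho, J. M. 2006. Dual-optimal inequalities for stabilized column generation. *Oper. Res.* 54.
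- Briët, J.; Regev, O.; and Saket, R. 2015. Tight hardness of the non-commutative Grothendieck problem. *FOCS*. arXiv:1412.4413.
- Charikar, M., and Wirth, A. 2004. Maximizing quadratic programs: extending Grothendieck's inequality. *FOCS*.
- Deng, X., and Papadimitriou, C. 1994. On the complexity of cooperative solution concepts. *Math. Oper. Res.* 19.
- Goldstein, L. 2010. Bounds on the constant in the mean central limit theorem. *Ann. Probab.* 38.
- Guruswami, V.; Raghavendra, P.; Saket, R.; and Wu, Y. 2012. Bypassing UGC from some optimal geometric inapproximability results. *SODA*.
- Haghani, N.; Contardo, C.; and Yarkony, J. 2020a. Smooth and flexible dual optimal inequalities. arXiv:2001.02267.
- Haghani, N.; Contardo, C.; and Yarkony, J. 2020b. Relaxed dual optimal inequalities for relaxed columns: with application to vehicle routing. arXiv:2004.05499.
- Heilman, S. 2026. On the propeller conjecture. arXiv:2610.32158.
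- Karp, R. 1972. Reducibility among combinatorial problems. In *Complexity of Computer Computations*.
- Kelley, T. L. 1939. The selection of upper and lower groups for the validation of test items. *J. Educ. Psychol.* 30.
- Khot, S., and Naor, A. 2009. Approximate kernel clustering. *Mathematika* 55.
- Kleinberg, J., and Tardos, É. 2002. Approximation algorithms for classification problems with pairwise relationships. *J. ACM* 49.
- Krivine, J.-L. 1979. Constantes de Grothendieck et fonctions de type positif sur les sphères. *Adv. Math.* 31.
- Lokhande, V. S.; Wang, S.; Singh, M.; and Yarkony, J. 2020. Accelerating column generation via flexible dual optimal inequalities with application to entity resolution. *AAAI*. arXiv:1909.05460.
- OpenAI. 2026. The Gaussian propeller bound in every dimension. Preprint, github.com/openai/math.
- Rietz, R. 1974. A proof of the Grothendieck inequality. *Israel J. Math.* 19.
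- Szarek, S. 1976. On the best constants in the Khinchin inequality. *Studia Math.* 58.
- Yarkony, J.; Adulyasak, Y.; Singh, M.; and Desaulniers, G. 2020. Data association via set packing for computer vision applications. *INFORMS J. Optim.* 2.
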